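# How rarely a linear classifier fails to overfit: the lower tail of the empirical classification rate for continuous features

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Objective.* Bandit selection of motor tasks has been analyzed through the training rate of the best linear classifier. A good task is at risk when this rate comes out close to chance. We ask how likely that can be. *Approach.* We assume only that the $T$ samples are i.i.d. and that the distribution of the $d$ features gives no mass to any hyperplane. The question is reduced to one about random labels on a fixed point set. *Main results.* For $d/T\le\theta\le c\sqrt{d/T}$, the training rate is at most $(1+\theta)/2$ with probability at most $\exp(-c\,d^2/(T\theta^2\ell))$. Here $\ell$ is any fixed iterated logarithm of $d/(T\theta^2)$, and $c>0$ depends only on the number of iterations. For $\theta\ge6d/T$, this exponent is optimal in the worst case, apart from $\ell$ and the constant. We do not know whether $\ell$ can be removed. We also give a bound valid for all sample sizes at once. *Significance.* Vapnik's inequality limits how much a linear classifier can overfit. These results limit how little it can overfit, with an exponent that is nearly quadratic in the number of features.

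## 1. Introduction

A brain-controlled button is operated by an imagined movement, and the movement that is easiest to detect differs between users. Fruitet *et al* [1] proposed to find it with a bandit algorithm, *UCB-classif*, which presents the task with the largest sum of an estimated classification rate and a confidence term. They observe that unlucky samples can eliminate the best task. Their analysis uses the training rate of the best empirical linear classifier and controls it by Vapnik's two-sided inequality.

That inequality weakens as features are added. Yet extra features make the training set easier to fit, so they should make a low training rate rarer. This suggests a question: *over all continuous feature distributions, how likely can it be that the best linear classifier does barely better than chance on its own training set?*

Distribution-free results are classical at the opposite end of the scale. Cover [2] and Wendel [3] computed the probability of fitting random labels perfectly. Wagner and Welzl [4] showed that random labels are the worst case for a perfect fit, and Hayakawa *et al* [5] related that probability to the Tukey depth, which here is the optimal error rate.

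Near chance, the case of one feature reduces to a random walk, as in Hodges' sign test [6]. With $d$ features, the mean advantage on random labels is $O(\sqrt{d/T})$, so the bounded differences inequality cannot give an exponent beyond $O(d)$. General Gaussian small-ball estimates [7] improve on such exponents only logarithmically. By Gale duality, counting the labelings far from every linear classifier is also a question about neighborly reorientations, where exact extremality of the moment curve has been conjectured [8]. We study the order of the exponent, not the exact count.

We show that the worst-case exponent for an advantage of at most $\theta$ is $d^2/(T\theta^2)$, up to an iterated logarithm, when $6d/T\le\theta\le c\sqrt{d/T}$. Over this range it grows from order $d$ to order $T$. To our knowledge, no comparable bound uniform in the dimension was available.

Section 2 sets up the problem and outlines the method. Section 3 states the results, and section 4 discusses their limits. All proofs are in the appendix.

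## 2. Material and methods

### 2.1. Modeling the problem

A *task* is the distribution of a pair $(x,y)\in\mathbb R^d\times\{-1,1\}$, with $d\ge1$. The label distinguishes the imagined movement from the idle state. We call the task *continuous* if every affine hyperplane contains $x$ with probability zero. A density is sufficient but not necessary.

Linear classifiers include a threshold. Let $r^*$ be the best classification rate among them, and let $\hat r_T$ be the best empirical rate on $T$ i.i.d. samples. These are the quantities of appendix A.1 of [1]. We measure them by their *edges* over chance,

$$g=2r^*-1,\qquad \hat g_T=2\hat r_T-1 .$$

For $s\ge1$, the iterated logarithms are $\ell_0(s)=s$ and $\ell_{p+1}(s)=1+\log\ell_p(s)$. The functions $\ell_p(s)$ and $s/\ell_p(s)$ are nondecreasing. Throughout, $p\ge1$ is an arbitrary fixed integer. The constants $c_p,C_p,B_p,L_p$ are positive and depend only on $p$, with $B_p,L_p\ge1$. The constants $c,C,C_0,C_1,C_2$ are absolute. The values of $c,C,c_p,C_p$ may change from line to line.

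### 2.2. Wedges

A *wedge* is the region where two linear classifiers disagree. The following heuristic explains the exponent. Give random labels to $n$ points. Moving a classifier across a wedge of $n/L$ points, with $d$ degrees of freedom, should gain about $t=\sqrt{dn/L}$, except with probability $e^{-cd}$. If $L$ such attempts were independent, all would fail with probability $e^{-cdL}$.

For an arbitrary point set, the difficulty is to find small wedges that are sufficiently spread out. We construct a random small wedge that sticks out of any prescribed small set with probability $1-e^{-8d}$. Sums of such wedges form a large separated family, which gives the lower tail. This last step follows the link between metric entropy and small balls found by Kuelbs and Li [9].

The construction combines four known ideas:

- a lower bound on the number of vertices of an arrangement near a point [10, 11];
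- Clarkson's upper bound on local minima [12];
- Seidel's observation that at least half of the edges at a vertex point the same way [13];
- the exponential mechanism [14].

The new step is to alternate the last two. Each round halves the dimension and replaces the loss in the size of the wedge by its logarithm.

## 3. Results

### 3.1. Random labels on a fixed point set

Let $x_1,\dots,x_n\in\mathbb R^d$ be in general position, meaning that no affine hyperplane contains $d+1$ of them. For independent uniform signs $\varepsilon_i$, put

$$S=\max_h\sum_{i=1}^n\varepsilon_i h(x_i),$$

where $h$ ranges over linear classifiers.

**Theorem 1.** *If $t\ge d$ and $L=nd/t^2\ge L_p$, then for every point set in general position*

$$\mathbf P(S\le t)\le\exp\left(-c_p\frac{dL}{\ell_p(L)}\right).$$

*For distinct points on the moment curve $s\mapsto(s,s^2,\dots,s^d)$ and any $t\ge6d$, this probability is at least $\exp(-90\,dL)$.*

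### 3.2. A task at a fixed sample size

**Theorem 2.** *Let $\theta>0$ and $L=d/(T\theta^2)$.*

*(i) For every continuous task, $\hat g_T\ge\min(1,d/T)$ almost surely.*

*(ii) For every continuous task, if $\theta\ge d/T$ and $L\ge L_p$, then*

$$\mathbf P(\hat g_T\le\theta)\le\exp\left(-\frac{T(g-\theta)_+^2}{4}-c_p\frac{dL}{\ell_p(L)}\right).$$

*(iii) For every $g\in[0,0.8]$ there is a continuous task with balanced classes and edge $g$ such that, whenever $\theta\ge6d/T$,*

$$\mathbf P(\hat g_T\le\theta)\ge\exp(-Tg^2-90\,dL).$$

Part (i) is a standard observation, included to mark the end of the range. Since $Tg^2\le2T(g-\theta)_+^2+2d/L$, the exponents in (ii) and (iii) agree, where both apply, up to a factor $C_p\ell_p(L)$.

### 3.3. A task over a whole session

An adaptive algorithm looks at the estimate after every sample, so the relevant event is that it is ever too low.

**Theorem 3.** *For every continuous task with $g>0$ and every $\kappa\ge2$,*

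$$\mathbf P\left(\hat g_T\le g/\kappa\text{ for some }T\ge1\right)\le C_p\exp\left(-c_p\frac{d\kappa}{\ell_p(\kappa)}\right).$$

*For $0<g\le0.8$, the task of theorem 2(iii) makes this probability at least $\exp(-22\,d\kappa)$.*

The upper bound does not depend on $g$. By comparison, theorem 2(i) and Hoeffding's inequality give $\exp(-dg\kappa/8)$. That exponent has the right order when $g$ is a fixed constant, but it vanishes for weak tasks.

Suppose that *UCB-classif* is run with the estimate $\hat r_T$, and that the best task is continuous with edge $g$. Its index is at least its empirical rate. Theorem 3 therefore bounds the probability that, after initialization, the algorithm ever presents a task whose index is at most $1/2+g/(2\kappa)$. This holds for every budget, number of tasks and exploration constant.

## 4. Discussion and perspectives

For the training rate, the first samples are not the dangerous ones. The exponent $Tg^2+d^2/(T\theta^2)$ has two terms: overfitting protects a task early, and its signal protects it late. The protection is weakest near $T=d/(g\theta)$.

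The results do not follow from shattering alone. The classifiers that are positive on at most $d$ points shatter every set of $d$ points. For that class $S\le|\sum_i\varepsilon_i|+2d$, so $\mathbf P(S\le2d+1)\ge c/\sqrt n$.

Two limits should be stated. First, the upper and lower exponents differ by $\ell_p$. The integer $p$ is arbitrary, but the constants deteriorate with it, and we have not removed this factor. They are also too poor for numerical use with the 12 features of [1]. Second, the theorems concern the exact empirical optimum analyzed in [1]. They do not cover the cross-validated SVM estimate used in its experiments.

## Appendix. Proofs

### A.1. Notation and standard tools

Put $z_i=y_i(1,x_i)\in\mathbb R^{d+1}$ and

$$F_T(w)=\sum_{i\le T}\operatorname{sgn}\langle w,z_i\rangle,\qquad \|F_T\|=\max_w|F_T(w)|,$$

with $\operatorname{sgn}0=0$. The function $F_T$ is odd, and $F_T(w)$ is the average of $F_T(w\pm\delta w')$ for generic $w'$ and small $\delta$. Hence $T\hat g_T=\|F_T\|$. For a continuous task, compactness of the sphere gives $w^*$ with $\mathbf EF_T(w^*)=Tg$.

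We use five published facts.

**(F1)** Hoeffding's maximal inequality. For $T_0,\Delta>0$, the probability that $F_T(w^*)\le T(g-\Delta)$ for some $T\ge T_0$ is at most $e^{-T_0\Delta^2/2}$.

**(F2)** The VC bound [15]: $\mathbf E\|F_T-\mathbf EF_T\|\le C_0\sqrt{dT}$. Thus $\mathbf E\|F_T\|\le Tg+C_0\sqrt{dT}$.

**(F3)** Contraction [16]. For a finite family of vectors $f$, clipping all coordinates to $[-1,1]$ does not increase $\mathbf E\max_f\langle\varepsilon,f\rangle$.

**(F4)** Sudakov minoration for random signs [16]. If $R$ vectors of $[-1,1]^n$ have mutual Euclidean distances at least $\delta$, then $\mathbf E\max_f\langle\varepsilon,f\rangle\ge c\min(\delta\sqrt{\log R},\delta^2)$.

**(F5)** Talagrand's inequality [15]. If $H$ is convex and $\sigma$-Lipschitz, then $\mathbf P(|H(\varepsilon)-\mathbf EH|\ge s)\le Ce^{-cs^2/\sigma^2}$.

### A.2. Two counts of vertices

In A.2 and A.3, $\mu$ is any probability measure on $\mathbb R^{d+1}$ that gives no mass to hyperplanes through the origin. We view $z\in\mathbb R^{d+1}$ as the affine function $z(u)=\langle z,(1,u)\rangle$ on $\mathbb R^d$, and set

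$$W(u,v)=\{z:z(u)z(v)<0\},\qquad\rho(u,v)=\mu(W(u,v)).$$

The assumption on $\mu$ makes $\rho$ a continuous pseudometric.

Let $\xi=(\xi_1,\dots,\xi_d)\sim\mu^d$. Almost surely these functions have a unique common zero $v=v(\xi)$, and the first coordinate $\varphi$ of $\mathbb R^d$ has an expansion

$$\varphi(\cdot)-\varphi(v)=\sum_i\lambda_i\,\xi_i(\cdot)\tag{A.1}$$

with every $\lambda_i\ne0$. A set $J\subseteq\{1,\dots,d\}$ is *aligned with* $u$ if the numbers $\lambda_i\xi_i(u)$, $i\in J$, are all positive or all negative.

In lemmas 1 and 2, fix $J$ of size $j\ge1$, and fix $\xi_{J^c}$ with independent linear parts. The common zeros of $\xi_{J^c}$ form a $j$-dimensional flat $\Sigma$. Independent samples from $\mu$ almost surely cut $\Sigma$ in hyperplanes in general position. The two lemmas are continuous forms of the counts in [10–12].

**Lemma 1.** *For $u\in\Sigma$ and $0<\eta<1$, we have $\mu^j\{\xi_J:\rho(u,v(\xi))\le\eta\}\ge\eta^j$.*

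*Proof.* Consider $n\ge h+j$ hyperplanes in general position in $\mathbb R^j$ and a point $u$ on none of them. We claim that at least $\binom{h+j}{j}$ vertices are strictly separated from $u$ by at most $h$ hyperplanes.

This is clear for $j=0\le h$ and for $h=-1$, $j\ge1$. Otherwise take a point $u'$ in the relative interior of a facet of the cell of $u$. Induction inside the hyperplane of that facet, applied to $u'$, gives $\binom{h+j-1}{j-1}$ suitable vertices. Deleting that hyperplane and using induction with $h-1$ gives $\binom{h+j-1}{j}$ others. The sum proves the claim.

Now draw the hyperplanes from $\mu$ and take $h=\lfloor\eta n\rfloor$. By exchangeability,

$$\int\mathbf P\big(\mathrm{Bin}(n-j,\rho(u,v(\xi)))\le h\big)\,d\mu^j(\xi_J)\ge\binom{h+j}{j}\Big/\binom nj .$$

As $n\to\infty$, the right side tends to $\eta^j$, and the integrand tends to zero wherever $\rho>\eta$. ∎

**Lemma 2.** *For $u\in\mathbb R^d$ and any finite measure $\nu\ll\mu$,*

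$$\int\mathbf 1\{J\text{ is aligned with }u\}\,e^{-\nu(W(u,v(\xi)))}\,d\nu^j(\xi_J)\le2\,j!.$$

*Proof.* Let $\Pi$ be a Poisson process of intensity $\nu$. By the Mecke formula, the integral is the expected number of ordered $j$-tuples $\xi_J$ of distinct points of $\Pi$ that are aligned and satisfy $\Pi\cap W(u,v(\xi))=\emptyset$.

For such a tuple, $v(\xi)$ lies in the polyhedron

$$\{u'\in\Sigma:z(u')z(u)\ge0\text{ for all }z\in\Pi\}.$$

By (A.1), it is the unique minimizer or the unique maximizer of $\varphi$ there. Almost surely a vertex determines its tuple up to order, so there are at most $2\,j!$ tuples. ∎

Taking $\nu=(j/r)\mu$ and using $j!\le j^j$ gives, for $r>0$,

$$\mu^j\{\xi_J:J\text{ is aligned with }u,\ \rho(u,v(\xi))\le r\}\le2(er)^j.\tag{A.2}$$

### A.3. A small wedge that is spread out

We first choose a point $u$ close to the random vertex $v(\xi)$ without revealing too much about $\xi_J$.

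**Lemma 3.** *Let $0<\eta<1$. There are a deterministic set $J$ of size $j\ge2^{-p}d$, a number $1\le\alpha\le C_p\ell_p(1/\eta)$, a random point $u$, and a $\sigma$-field $\mathcal F$ making $u$ and $\xi_{J^c}$ measurable, such that:*

*(a) given $\mathcal F$, the density of $\xi_J$ with respect to $\mu^j$ is at most $e^{(p+1)d}\eta^{-j}$;*

*(b) with probability at least $e^{-3pd}$, $J$ is aligned with $u$ and $\rho(u,v(\xi))\le\alpha\eta$.*

*Proof.* Put $m=d/\eta$, $\alpha_0=1/\eta$ and $\alpha_{i+1}=\log\alpha_i+4i+8$. Induction gives $\alpha_p\le C_p\ell_p(1/\eta)$.

We construct deterministic sets $\{1,\dots,d\}=J_0\supseteq J_1\supseteq\cdots$ with $|J_{i+1}|=\lceil|J_i|/2\rceil$, and random points $u_1,u_2,\dots$ of $\mathbb Q^d$. Let $\mathcal F_i$ be generated by $\xi_{J_i^c}$ and $u_1,\dots,u_i$. Given $\xi$ and the earlier points, $u_{i+1}$ is drawn from a finite $\mathcal F_i$-measurable set $\mathcal N_i$, with probabilities proportional to $e^{-m\rho(\cdot,v(\xi))}$.

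Let $E_0$ be the sure event. For $i\ge1$, let $E_i$ be the event that $J_i$ is aligned with $u_i$ and $\rho(u_i,v(\xi))\le\alpha_i\eta$. Suppose that stage $i$ has been reached with $\mathbf P(E_i)\ge e^{-3id}$, and write $j=|J_i|$.

*Step 1: the conditional density.* Condition on $\mathcal F_i$. This fixes $\mathcal N_0,\dots,\mathcal N_{i-1}$. Write $\zeta=\xi_{J_i}$, and write $v(\zeta)$ for the vertex. The conditional density $\pi(\zeta)$ is proportional to the product of the probabilities of drawing $u_1,\dots,u_i$. The logarithm of each factor is a $2m$-Lipschitz function of $v(\zeta)$ for $\rho$.

Hence $\pi(\zeta)\le e^{id}\pi(\zeta')$ whenever $\rho(v(\zeta),v(\zeta'))\le\eta/2$. Integrating over these $\zeta'$ and using lemma 1 with $2^j\le e^d$, we obtain

$$\pi(\zeta)\le e^{(i+1)d}\eta^{-j}\int_{\rho(v(\zeta),v(\zeta'))\le\eta/2}\pi(\zeta')\,d\mu^j(\zeta').\tag{A.3}$$

*Step 2: the set $\mathcal N_i$.* Let $G$ be the set of $\zeta$ for which $E_i$ holds. Then $\mu^j(G)\le2(e\alpha_i\eta)^j$, trivially for $i=0$ and by (A.2) otherwise. Put $\beta=\frac12e^{-(4i+1)d}$, and call $u\in\mathbb Q^d$ *heavy* if

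$$\mu^j\{\zeta\in G:\rho(u,v(\zeta))\le\eta\}\ge\beta\eta^j .$$

Let $\mathcal N_i$ be a maximal set of heavy points at mutual distances greater than $2\eta$. Choose it greedily along a fixed enumeration of $\mathbb Q^d$, so that it is measurable, and take $\mathcal N_i=\{0\}$ if no point is heavy. The displayed sets are disjoint for distinct points of $\mathcal N_i$. Thus $|\mathcal N_i|\le2(e\alpha_i)^j/\beta$, and

$$\log(2|\mathcal N_i|)\le d(\log\alpha_i+4i+5).\tag{A.4}$$

Let $G'$ consist of those $\zeta\in G$ whose vertex is farther than $3\eta$ from $\mathcal N_i$. For every $\zeta'$,

$$\mu^j\{\zeta\in G':\rho(v(\zeta),v(\zeta'))\le\eta/2\}\le\beta\eta^j .$$

To see this, take a rational $u$ within $\eta/2$ of $v(\zeta')$. It is within $\eta$ of all the vertices concerned. If the inequality failed, $u$ would be heavy, hence within $2\eta$ of $\mathcal N_i$. This contradicts the definition of $G'$.

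Integrating (A.3) over $G'$ and exchanging the integrals gives

$$\mathbf P(G'\mid\mathcal F_i)\le e^{(i+1)d}\beta=\tfrac12e^{-3id}.$$

Unconditionally, $v(\xi)$ is therefore within $3\eta$ of $\mathcal N_i$ with probability at least $\frac12e^{-3id}$.

*Step 3: the next stage.* On that event, the weights $e^{-m\rho}$ on $\mathcal N_i$ sum to at least $e^{-3m\eta}$. Points farther than $3\eta+\log(2|\mathcal N_i|)/m$ from $v(\xi)$ have total weight at most $\frac12e^{-3m\eta}$. By (A.4), it follows that $\rho(u_{i+1},v(\xi))\le\alpha_{i+1}\eta$ with probability at least $\frac14e^{-3id}$.

Since $u_{i+1}$ is rational, the numbers $\lambda_l\xi_l(u_{i+1})$ are almost surely nonzero. So some subset of $J_i$ of size $\lceil j/2\rceil$ is aligned with $u_{i+1}$. There are at most $2^d$ subsets, and one fixed choice $J_{i+1}$ therefore satisfies

$$\mathbf P(E_{i+1})\ge2^{-d-2}e^{-3id}\ge e^{-3(i+1)d}.$$

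Stopping at stage $p$ gives (b), and (A.3) gives (a). ∎

**Lemma 4.** *Let $0<\eta<1$ and $A\ge B_p\ell_p(1/\eta)$. There is a random wedge $W=W(u,v)$ such that $\mu(W)\le A\eta$ and, for every fixed measurable $U$ with $\mu(U)\le1/A$,*

$$\mathbf P\big(\mu(W\setminus U)\le\eta/A\big)\le e^{-8d}.$$

*Proof.* Take $W=W(u,v(\xi))$ from lemma 3, conditioned on the event $E$ in (b). Put $r=\alpha\eta$ and $s=\eta/A\le r$. For large $B_p$ we have $\mu(W)\le r\le A\eta$.

We bound the unconditioned probability of $E\cap\{\mu(W\setminus U)\le s\}$. More than half of the components of $\xi_J$ lie in $U$ with probability at most $2^jA^{-j/2}$. For the remaining part of the event, use

$$\nu=(j/r)\,\mu|_U+(j/s)\,\mu|_{U^c}.$$

On that part, $\nu(W)\le2j$ and $d\nu^j/d\mu^j\ge j^j(rs)^{-j/2}$. Given $\mathcal F$, lemma 2 bounds its $\mu^j$-measure by $2e^{2j}(rs)^{j/2}$. By (a), its probability is at most $2e^{(p+3)d}(\alpha/A)^{j/2}$.

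The total is at most $3e^{(p+3)d}(C_p/B_p)^{j/2}$. Since $j\ge2^{-p}d$, a large enough $B_p$ makes this at most $e^{-(3p+8)d}$. Dividing by $\mathbf P(E)$ concludes the proof. ∎

### A.4. The upper bound in theorem 1

Here $z_i=(1,x_i)$. Let $C_1\ge100$ be an absolute constant, fixed below, and put

$$b=\frac{C_1t^2}{d},\quad A=B_{p+1}\ell_{p+1}(L),\quad\eta=\frac{Ab}{n},\quad n_1=\frac{n}{20A^3},\quad M=\left\lfloor\frac{n_1}{3A^2b}\right\rfloor .$$

Then $b\ge100d$, $\eta=C_1A/L\ge1/L$ and $M=\lfloor L/(60C_1A^5)\rfloor$. For large $L_p$ we have $\eta<1$ and $M\ge1$, and lemma 4 applies with $p+1$.

*One wedge.* Surround the $z_i$ by disjoint balls, so small that each hyperplane through the origin meets at most $d$ of them. General position makes this possible.

For a set $V$ of at most $n_1$ indices, define $\mu$ as follows. With probability $1/(2A)$ choose an index uniformly in $V$, and otherwise uniformly in $\{1,\dots,n\}$. If $V$ is empty, always do the latter. Then choose a uniform point of the corresponding ball. Every ball has mass at least $1/(2n)$. Those of $V$ have mass at least $1/(2A|V|)$, and the others at most $1/n$.

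Draw $W(u,v)$ from lemma 4. Put $\omega_i=\operatorname{sgn}z_i(v)-\operatorname{sgn}z_i(u)$, and let $I$ be the support of $\omega$. With at most $2d$ exceptions, ball $i$ lies inside $W$ if $i\in I$ and outside $W$ otherwise. Since $\mu(W)\le A\eta$,

$$|I|\le2d+2A^2b\le3A^2b,\qquad|I\cap V|\le2d+2A^2\eta|V|\le b/8.\tag{A.5}$$

For any fixed set $U$ of at most $n_1$ indices, the balls of $U\cup V$ have total mass at most $1/A$. So, except with probability $e^{-8d}$, the wedge has mass more than $b/n$ outside them, and then

$$|I\setminus(U\cup V)|\ge b-2d\ge0.9\,b.\tag{A.6}$$

*A sum of wedges.* Draw $M$ such vectors successively, each time taking for $V$ the union of the previous supports. By (A.5), these unions have size at most $n_1$. Add each vector to the running sum with a sign that makes their inner product nonpositive. The result $f$ is an integer vector satisfying, for every sign vector $\varepsilon$,

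$$|\operatorname{supp}f|\le n_1,\qquad\|f\|_2^2\le12A^2bM,\qquad\langle\varepsilon,f\rangle\le2MS.\tag{A.7}$$

Fix $U$ with $|U|\le n_1$. The probability that (A.6) fails in at least half of the steps is at most $2^Me^{-4dM}\le e^{-3dM}$. Otherwise the supports cover at least $0.45\,bM$ indices outside $U$. By (A.5), at most $bM/8$ indices are covered more than once. Therefore

$$\mathbf P\big(|\operatorname{supp}f\setminus U|<bM/4\big)\le e^{-3dM}.\tag{A.8}$$

*A separated family.* Take $R=\lceil e^{dM}\rceil$ independent copies of $f$. For each pair, apply (A.8) to one copy, with $U$ the support of the other. Since $\binom R2e^{-3dM}<1$, we can fix an outcome in which every pair has at least $bM/4$ coordinates where one vector is zero and the other is a nonzero integer. After clipping, the mutual distances are at least $\sqrt{bM}/2$.

Let $H(\varepsilon)$ be the maximum of $\langle\varepsilon,f\rangle$ over the unclipped family. By (F3), (F4) and $b\ge100d$,

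$$\mathbf EH\ge cM\sqrt{bd}=c\sqrt{C_1}\,Mt .$$

Choose $C_1$ so that this is at least $4Mt$. By (A.7), $S\le t$ implies $H\le\frac12\mathbf EH$. Now (F5), with $\sigma^2=12A^2bM$, gives

$$\mathbf P(S\le t)\le Ce^{-cdM/A^2}\le Ce^{-cdL/A^7}.$$

Finally $A^7\le C_p\ell_p(L)$, and the prefactor is absorbed when $L_p$ is large. ∎

### A.5. From random labels to tasks

We enlarge $L_p$ so that the following also holds.

**Lemma 5.** *For a continuous task, if $t\ge d$ and $L=T_0d/t^2\ge L_p$, then*

$$\mathbf P\big(\|F_T\|\le t\text{ for some }T\in[T_0,2T_0]\big)\le\exp(-c_pdL/\ell_p(L)).$$

*Proof.* If $g\ge2Lt/T_0$, the event forces $F_T(w^*)\le Tg/2$. Then (F1) bounds its probability by $e^{-T_0g^2/8}\le e^{-dL/2}$. So assume $g<2Lt/T_0$.

Let the samples arrive at the times of an independent Poisson process of rate one, and let $\Phi(s)$ be the sum $F$ at time $s$. By Markov's inequality, the $T$th arrival occurs in $[T/4,4T]$ with probability at least $1/2$. Given the event of the lemma, $\|\Phi\|$ is thus at most $t$ at some time in $[T_0/4,8T_0]$, with probability at least $1/2$.

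Cover that interval by a grid of at most $10L$ points, starting at $T_0/4$, with spacing $T_0/L=t^2/d$. By (F2), an increment of $\Phi$ over at most one spacing has expected norm at most $(2+C_0)t$. Apply the strong Markov property at the first time in the interval when $\|\Phi\|\le t$. With probability at least $1/2$, the norm at the next grid point is at most $C_2t$, where $C_2=5+2C_0$. The probability in the lemma is therefore at most

$$40L\sup_{s\ge T_0/4}\mathbf P(\|\Phi(s)\|\le C_2t).$$

For an independent copy $\Phi'$,

$$\mathbf P(\|\Phi(s)\|\le C_2t)^2\le\mathbf P(\|\Phi(s)-\Phi'(s)\|\le2C_2t).$$

The difference is a sum over $n\sim\mathrm{Poisson}(2s)$ samples carrying independent uniform signs. We have $\mathbf P(n<T_0/4)\le e^{-T_0/16}\le e^{-dL/16}$. For $n\ge T_0/4$, condition on the samples, whose features are almost surely in general position. Theorem 1 applies with threshold $2C_2t$ and parameter at least $L/(16C_2^2)$. Taking the square root and absorbing the prefactor for large $L_p$ proves the lemma. ∎

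*Proof of theorem 2(i) and (ii).* If $T\le d$, the $z_i$ are linearly independent and can all be classified correctly. Otherwise choose $w\ne0$ orthogonal to $z_1,\dots,z_d$, with the sign that makes $F_T(w)\ge0$. No other $z_i$ is orthogonal to $w$. A small perturbation makes these $d$ terms positive and leaves the others unchanged. This proves (i).

For (ii), take the geometric mean of the bounds from (F1) and from lemma 5 with $T_0=T$ and $t=T\theta$. ∎

*Proof of the upper bound in theorem 3.* Put $\theta=g/\kappa$ and $T^*=d/(2L_pg\theta)$. Sizes $T<d/\theta$ are excluded by theorem 2(i). By (F1), sizes $T\ge T^*$ contribute at most $e^{-T^*g^2/8}=e^{-d\kappa/(16L_p)}$.

Cover the remaining sizes by the intervals $[T_i,2T_i]$, where $T_i=2^{-i}T^*$, $i\ge1$ and $2T_i\ge d/\theta$. Lemma 5 applies with $t=2T_i\theta\ge d$ and $L=2^{i-1}L_p\kappa\ge\max(\kappa,2^i)$. By monotonicity,

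$$\frac{L}{\ell_p(L)}\ge\frac12\left(\frac{\kappa}{\ell_p(\kappa)}+\frac{2^i}{\ell_p(2^i)}\right).$$

Summing over $i$ gives the result. ∎

### A.6. The lower bounds

Let $s$ be uniform on $[0,1]$, and let $\chi$ be an independent sign with mean $g$. Put

$$x=(s,s^2,\dots,s^d),\qquad y=\chi\operatorname{sgn}(s-\tfrac12).$$

This task is continuous and balanced. No classifier has edge more than $g$, and $\operatorname{sgn}(s-\frac12)$ attains it.

Order the $T$ samples by $s$, and let $X_i$ be the partial sums of their signs $\chi$. A linear classifier multiplied by $\operatorname{sgn}(s-\frac12)$ changes sign at most $d+1$ times. For $t\ge6d$, put $h=\lfloor t/(6d)\rfloor+1\ge2$. On the event $D=\{|X_i|<h\text{ for all }i\le T\}$,

$$\|F_T\|\le2(d+2)(h-1)\le t .$$

When $g=0$, the process $\cos(\pi X_i/2h)/\cos^i(\pi/2h)$, stopped when $X_i=\pm h$, is a martingale. With $L=Td/t^2$, it follows that

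$$\mathbf P_0(D)\ge\cos^T(\pi/2h)\ge e^{-\pi^2T/(4h^2)}\ge e^{-90\,dL}.$$

The same argument, without the factor $\operatorname{sgn}(s-\frac12)$, applies to fixed points on the moment curve. This proves the lower bound in theorem 1.

For general $g$, the likelihood ratio of a path is $(1-g^2)^{T/2}\big(\frac{1+g}{1-g}\big)^{X_T/2}$. The event $D$ is invariant under reflection. Pairing each path with its reflection gives, for $g\le0.8$,

$$\mathbf P_g(D)\ge(1-g^2)^{T/2}\,\mathbf P_0(D)\ge e^{-Tg^2-90\,dL}.$$

Taking $t=T\theta$ proves theorem 2(iii).

Finally take $\theta=g/\kappa$ and $T=\lceil6d/(g\theta)\rceil$. Then $\theta\ge6d/T$, $Tg^2\le7d\kappa$ and $L\le\kappa/6$. This gives the lower bound $e^{-22d\kappa}$ in theorem 3. ∎
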